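**Width of the Jump to Perfect Learning for Discrete and Cantor Distributions**

Claude

*Autonomous unpublished manuscript*

Buhot, Gordon and Nadal [1], correcting a result of Herschkowitz and Opper [2], studied how a direction $w$, uniform on the unit sphere of $\mathbb R^N$, is inferred from $m=\alpha N$ independent examples. Each example is standard normal orthogonally to $w$. Its component $\lambda$ along $w$ has a known law $P$, written $\gamma(\lambda)e^{-V(\lambda)}$ when it has a density. Here $\gamma_s$ is the centred normal density of variance $s^2$, and $\gamma=\gamma_1$. If $L$ is the likelihood ratio of the data to pure noise, the Bayes learner improves on the trivial risk by $\Delta R=E\ln L$. The bound on $\Delta R/N$ is the maximum over $q$ of
$$G_\alpha(q)=\tfrac12\ln(1-q^2)+\alpha\ln F(q),\qquad F(q)=E\,\frac{\gamma_{\sqrt{1-q^2}}(\lambda'-q\lambda)}{\gamma(\lambda')},\tag{1}$$
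with $\lambda,\lambda'$ independent of law $P$. In [1] the maximizer jumps from $0$ to a value below $1$ for a mixture of two Gaussians. For a law with four atoms it jumps from $0$ to $1$, at $\alpha=1$.

A jump in $\alpha$ can hide any number $o(N)$ of examples. How many does it really take? The replica theory of this model [3] locates transitions only to leading order, as do its rigorous counterpart for generalized linear models [4] and the all-or-nothing theorems of [5]. Dimension counts [6] give the onset of exact recovery in linear problems, but not the overlap just before it. The closest result we know is due to Zadik, Song, Wein and Bruna [7]. For $\lambda=\pm1$ they recover $\pm w$ efficiently from $N+1$ examples, and show that with $N-1$ examples *exact* recovery has probability at most $1/2$.

We show here that for $\lambda=\pm1$, and for the four-atom law of [1], the jump takes *one example*. With $N-1$ examples every estimator is asymptotically orthogonal to $w$, and $N$ examples determine $\pm w$. For the multifractal Cantor laws defined below, a jump to $q=1$ occurs a random, bounded number of examples before the dimension threshold. We compute its profile, which is *exponential*. Inside this window the free energy is not self-averaging.

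A finite potential $V$ cannot behave in this way, as the shuffling argument of [8] shows. Insert a pure noise vector at a random position among $m$ examples. Given $w$, the result has density $(m+1)^{-1}\sum_ie^{V(\lambda_i)}$ relative to $m+1$ true examples. This tends to $1$ in $L^1$, so a bounded number of examples changes the optimal mean squared overlap by $o(1)$. For the two Gaussians of width $0.5$ in [1], $e^V$ has a moment of order $4/3$. The $L^1$ error is then $O(m^{-1/4})$ by the von Bahr–Esseen inequality, and a jump needs at least of order $N^{1/4}$ examples.

Consider instead the laws
$$\lambda=\xi_0+\zeta,\qquad \zeta=\sum_{k\ge1}b^{-k}\xi_k,\qquad b>1.\tag{2}$$
The digits $\xi_k$ are independent and take finitely many values, and $\xi_1,\xi_2,\dots$ have a common law $p$. We assume that distinct digit strings give distinct values of $\lambda$. If $\zeta=0$ we obtain every finitely supported law, and call $P$ atomic. Otherwise each atom is replaced by a Cantor measure. With $H$ denoting Shannon or differential entropy, put
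$$d=\frac{H(\xi_1)}{\ln b},\qquad \kappa=\frac{{\rm Var}[\ln p(\xi_1)]}{\ln b},\qquad m_c=\frac{N-1}{1-d},\qquad \theta=m_c-m .$$
The dimension $d$ is less than $1$ because the support has gaps at every scale. The law is multifractal when $\kappa>0$, and $\theta$ is the number of missing examples.

From now on $\alpha=1/(1-d)$, $Z$ is standard normal, and $D$ is relative entropy with respect to $\gamma$. Let $P_q$ be the law of $\sqrt q\,\lambda+\sqrt{1-q}\,Z$. The replica potential is
$$\Phi(q)=\Phi_0(q)+\alpha D(P_q),\qquad \Phi_0(q)=\tfrac12[q+\ln(1-q)],\qquad 0\le q<1 .$$
Let $\phi=\sup\Phi$ and $\phi_1=\limsup_{q\to1}\Phi(q)$, which we shall see are finite, and define the barrier $B=\phi-\phi_1$. When $B>0$, $\Phi$ has a largest maximizer $q_*<1$. For every law (2) we prove the following.

*(i) Let $N\ge2$. If $\theta<0$, or if $\theta=0$ and $\kappa>0$, the data determine $\pm w$ almost surely. If $\theta>0$, the posterior almost surely has no atom.*

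*(ii) Let $\kappa>0$ and $N\to\infty$, with $\theta=o(N)$ and $\theta\to\theta_\infty\in(0,\infty]$. Let $T$ be exponential with mean $\tau=\kappa/[2(1-d)^2\theta_\infty]$. Then*
$$\frac{\ln L}{N}\to\phi+(T-B)_+\ \text{ in law},\qquad \frac{\Delta R}{N}\to\phi+\tau e^{-B/\tau}.\tag{3}$$
*If moreover $B>0$, the best squared overlap $Q=\max_{|e|=1}E[(e\cdot w)^2\mid{\rm data}]$ satisfies, for every small $\delta>0$,*
$$\Pr(Q>1-\delta)\to e^{-B/\tau}=\exp\Big[-\frac{2(1-d)^2B}{\kappa}\,\theta_\infty\Big],\qquad \Pr(Q<q_*+\delta)\to1-e^{-B/\tau}.\tag{4}$$
*For $\tau=0$, read $T=0$ and $e^{-B/\tau}=0$.*

*(iii) Let $\kappa=0$, $B>0$ and $\theta=o(N)$. Suppose that $\theta\ge e^{-o(N)}$, or that $P$ is atomic and $\theta\ge0$. Then $Q\le q_*+o(1)$ in probability.*

Examples with $B>0$ and $q_*=0$ are given after the proof.

Put $n=N-1$. Write the data matrix as $X=\lambda w^{T}+\Gamma$, where now $\lambda=(\lambda_i)_{i\le m}$ and the rows $g_i$ of $\Gamma$ are standard normal in $w^\perp$. A competing direction is written $u=qw+v$, with $v\perp w$ and $r=|v|$. Let $\mu$ be the uniform law on the sphere and $\pi$ the posterior. Constants $C,c>0$ depend neither on $N$ nor on the scale $k$. We write w.h.p. for probability tending to $1$, and w.o.p. for probability at least $1-Ce^{-cN}$.

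Let $p_k(\lambda_i)$ be the probability of the digits $0,\dots,k$ of $\lambda_i$. The proof rests on the random walk
$$S_k=k(m-n)\ln b+\sum_i\ln\frac{p_k(\lambda_i)}{p_0(\lambda_i)},\qquad T_N=\frac1N\sup_{k\ge0}S_k .$$
Its steps have mean $-(1-d)\theta\ln b$ and variance $m\kappa\ln b$. Such walks are a classical tool for measures at their critical dimension [9]. Roughly, directions at distance $b^{-k}$ from $w$ carry weight $e^{N\phi_1+S_k}$, against $e^{N\phi}$ for distant ones. When $\theta$ is of order one, the walk may climb a height of order $N$ before its drift takes over. Precisely, under the assumptions of (ii) or (iii) we shall prove
$$N^{-1}\ln L-\max(\phi,\phi_1+T_N)\to0\quad\text{in probability}.\tag{5}$$

We begin with exact recovery, by a covering argument like those of [6], stopped at a random scale. Fix $N,m,w,\lambda$ and $r_0,A>0$. Let $\mathcal C\subset\mathbb R^m$ be a cylinder, obtained by prescribing the digits $0,\dots,k$ of every coordinate. The set $\{r\ge r_0\}$ has a $b^{-k}$-net of $O(b^{kn})$ points, at each of which $Xu$ has a bounded density. The probability that $\|X\|\le A$ and that $Xu\in\mathcal C$ for some $u$ with $r\ge r_0$ is therefore
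$$O(b^{k(n-m)})=O\big(P^{\otimes m}(\mathcal C)\,e^{-S_k(\mathcal C)}\big).$$
Summing over the disjoint cylinders on which the walk first exceeds a level $z$ gives $O(e^{-z})$. So almost surely no $u\ne\pm w$ produces a vector $Xu$ whose walk is unbounded above. The walk of $Xw=\lambda$ is unbounded above if $\theta<0$, or if $\theta=0<\kappa$. This proves the first half of (i).

Below the threshold we must first make sense of $L$, since $P$ is singular. By compactness, two strings that first differ at place $j$ give values at least $cb^{-j}$ apart. The strings that first differ from that of $\lambda_i$ at place $k-l$ have mass at most $C^{l+1}p_k(\lambda_i)$. Let $\mathcal C_k$ be the level-$k$ cylinder of $\lambda_i$. Summing over $l$ gives
$$\int_{y\notin\mathcal C_k}e^{-Ab^{2k}(y-\lambda_i)^2}P(dy)\le Ce^{-cA}p_k(\lambda_i),\qquad A\ge\tfrac14 .\tag{6}$$
Define $K_s(z)=\int\gamma_s(y-z)\gamma(y)^{-1}P(dy)$ and $f_t=dP_t/d\gamma$. Then
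$$f_t(z)=K_{\sqrt{1-t}}(\sqrt t\,z),\qquad Ef_t(z+sZ)=K_{\sqrt{1-t+ts^2}}(\sqrt t\,z).\tag{7}$$
Put $r_t=\sqrt{1-tq^2}\ge r$. If $q\ge0$ and $b^{-j-1}<r_t\le b^{-j}$, then $|\sqrt t\,q\lambda_i-\lambda_i|\le Cr_t^2$, and (6) gives $K_{r_t}(\sqrt t\,q\lambda_i)\le Cb^jp_j(\lambda_i)$. These directions have $\mu$-measure at most $b^{-jn}$. Hence, for $m\le m_c$ and uniformly in $t<1$,
$$\int_{q\ge0,\ r_t\le b^{-k}}\prod_iK_{r_t}(\sqrt t\,q\lambda_i)\,\mu(du)\le C^N\sum_{j\ge k}e^{S_j}.\tag{8}$$

Let $X^t$ be $\sqrt t\,X$ plus independent normal noise of variance $1-t$. It is a data set for $P_t$. Suppose $\theta>0$, so that $\Sigma=\sum_je^{S_j}$ is finite almost surely, and restrict the law of $\lambda$ to $\{\Sigma\le A\}$. The squared $L^2$ norm of the resulting density of $X^t$ is the $\mu$-average of the $m$-dimensional version of $F(tq)$. By Mehler's formula this function is a power series with nonnegative coefficients, so $q<0$ contributes no more than $q>0$. By (8), with $t^2$ in place of $t$, the squared norm is at most $C^NA$. Letting $t\to1$, the law of $X$ on $\{\Sigma\le A\}$ has a density $L_{(A)}$ with
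$$E_0L_{(A)}^2\le C^NA,\tag{9}$$
where $E_0$ refers to pure noise. Thus $L$ exists. It also exists for atomic $P$ at $\theta=0$, because $X$ is rotation invariant and $XX^T=\lambda\lambda^T+\Gamma\Gamma^T$ has a density when $m=n$.

Set $\nu=L\pi$. As a function of $X$, the measure $\prod_if_t(x_i\cdot u)\mu(du)$ is the Ornstein–Uhlenbeck smoothing of $\nu$. It therefore converges weakly to $\nu$, almost surely along a sequence $t\to1$, and Fatou's lemma applies to the mass of any open set. From (7) and (8),
$$E[\nu(q>0,\ r<b^{-k-1})\mid\lambda]\le C^N\sum_{j\ge k}e^{S_j}.\tag{10}$$
For $\theta>0$ this gives $\pi(\{w\})=0$. Since $w$ is a sample from $\pi$, (i) is proved.

We can also average over only part of the noise. Write $\Gamma=\eta'\Gamma'+\eta\Gamma''$, with independent copies $\Gamma',\Gamma''$ and $\eta^2+\eta'^2=1$, $\eta>0$. Let $U$ be an open set, defined by $q$, on which $r$ is bounded below. Let $W\ge0$ be continuous and, given $w$, independent of $\lambda,\Gamma',\Gamma''$. The same argument yields
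$$E_{\Gamma''}\int_UW\,d\nu\le\int_UW(u)\prod_iK_{\eta r}(q\lambda_i+\eta'g_i'\cdot v)\,\mu(du).\tag{11}$$

We shall compare the right side of (11) with two smooth problems. Their free energies follow from Theorem 1 of Barbier, Krzakala, Macris, Miolane and Zdeborová [4], which for a normal prior reads as follows. Let $v\sim\mathcal N(0,I/N)$, take $\beta N+o(N)$ standard normal inputs $x_i$, and let $y_i=\varphi(v\cdot x_i,A_i)+sZ_i$ with i.i.d. $A_i$. Assume that $\varphi(\cdot,A)$ is continuous almost everywhere and that $|\varphi(z,A)|\le C(1+|z|)$. Assume also that $s>0$, or that $s=0$ and $\varphi$ takes values in $\mathbb N$. Then
$$-N^{-1}H(y\mid x)\to\sup_{0\le q<1}\,[\Phi_0(q)-\beta H(y_q\mid Z')],\tag{12}$$
where $y_q$ is the output produced by the argument $\sqrt q\,Z'+\sqrt{1-q}\,Z''$.

Two elementary facts will be used repeatedly. First, if $|\ell'(z)|\le C(1+|z|)$ and the vectors $z,z'\in\mathbb R^m$ have norm $O(\sqrt N)$, then
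$$\Big|\sum_i\ell(z_i)-\sum_i\ell(z_i')\Big|\le C\sqrt N\,|z-z'|.\tag{13}$$
All our normal matrices and vectors have operator norm $O(\sqrt N)$ w.o.p. On that event the smooth log-partition functions below, over bounded sets of directions, are $C\sqrt N$-Lipschitz.

Second, such a Lipschitz function of independent normal variables and of $O(N)$ independent bounded variables lies within $\epsilon N$ of its median w.o.p. To see this, extend it to the whole space and apply Gaussian concentration. Changing $\delta N$ of the bounded variables moves it by $O(\sqrt\delta N)$, so concentration in Hamming distance handles these.

The first smooth problem consists of $X^t$ and $\lfloor hN\rfloor$ auxiliary examples $\tilde x_j$, whose component along $w$ is $\mathcal N(0,\frac12)$. They will serve to bound the overlap. Their likelihood is
$$W(u)=\prod_j\sqrt2\,e^{-(\tilde x_j\cdot u)^2/2}\le e^{hN}.$$
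Put $L_t(X)=\int W\prod_if_t(x_i\cdot u)\,d\mu$ and $J(q)=D(\mathcal N(0,1-q/2))$. We claim that, in probability,
$$N^{-1}\ln L_t(X^t)\to\sup_q\,[\Phi_0(q)+\alpha D(P_{tq})+hJ(q)].\tag{14}$$
As $t\uparrow1$, the right side increases to $\phi(h)=\sup(\Phi+hJ)$.

To prove (14), take $\beta=1/\epsilon$ in (12). Given $z=v\cdot x$, output $1$ with probability $\epsilon\alpha f_t(z)$, output $2$ with probability $\epsilon h\sqrt2e^{-z^2/2}$, and output $0$ otherwise. These probabilities are $O(\epsilon)$ and Lipschitz. Replacing $v$ by $w=v/|v|$ therefore alters $o(N)$ outputs on average, and by Fano's inequality it alters $H(y\mid x)$ by $o(N)$. The outputs are now i.i.d. and independent of $w$.

Given the outputs, the inputs form three groups: $\alpha N+o(N)$ examples from $P_t$, $hN+o(N)$ auxiliary examples, and $O(N/\epsilon)$ examples from a law with $D=O(\epsilon^2)$. Their mean $\Delta R$ is $H(y)-H(y\mid x)$. Similarly,
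$$\beta\,[H(y_q)-H(y_q\mid Z')]=\alpha D(P_{tq})+hJ(q)+O(\epsilon).$$
By the chain rule and convexity, one example from a law $P'$ adds between $0$ and $D(P')$ to $\Delta R$. The third group thus contributes $O(\epsilon N)$, and letting $\epsilon\to0$ gives (14) for the mean. Concentration and the bound $|\ln L_t|\le C(N+\|X^t\|^2+\|\tilde X\|^2)$ give it in probability.

The second smooth problem describes a small neighbourhood of $w$. Put
$$\psi(s)=\tfrac12+\ln s-\alpha H(\zeta+sZ),\qquad \chi=\sup_{s>0}\psi(s).$$
Self-similarity and the identity $(\alpha-1)\ln b=\alpha H(\xi_1)$ give
$$\psi(s/b)-\psi(s)=\alpha H(\xi_1\mid b\zeta+sZ)\in[0,\,Ce^{-c/s^2}],$$
where the upper bound follows from separation and Fano's inequality. Hence $\chi=\limsup_{s\to0}\psi(s)<\infty$. Also $H(\lambda_1+sZ)=H(\xi_0)+H(\zeta+sZ)+o(1)$ as $s\to0$. Substituting this in $\Phi$, with $s^2=(1-q)/q$, we find
$$\phi_1=\chi+\alpha E\ln[p_0(\lambda_1)/\gamma(\lambda_1)].\tag{15}$$
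In particular $\phi_1$ and $\phi$ are finite.

Let $\varrho_s$ be the density of $\zeta+sZ$, and let $\omega_N=(2\pi e/n)^{n/2}e^{o(N)}$ be the area of the sphere. Define
$$Y_a(\varrho,y)=\omega_N^{-1}\int_{v\in\mathbb R^n,\ |v|\le a}\prod_i\varrho(y_i+g_i\cdot v)\,dv .$$
Let $\zeta$ and $Z$ now be vectors of $m$ independent copies. We claim that, for each $\epsilon>0$, w.o.p.
$$Y_3(\varrho_s,\zeta+sZ)\ge e^{N(\chi-\epsilon)},\qquad Y_a(\varrho,\zeta)\le e^{N(\chi+2a+\epsilon)}.\tag{16}$$
The first bound holds for each sufficiently small $s$. The second holds for each $a\le1$ and each probability density $\varrho$ with Lipschitz logarithm.

For the proof, consider the regression $y=\Gamma v^*+\zeta+sZ$, where $v^*$ has the density $\Pi$ of $\mathcal N(0,I/n)$. Put $\mathcal Z_\varrho=\int\prod_i\varrho(y_i-g_i\cdot v)\,\Pi(v)\,dv$. By (12), $N^{-1}E\ln\mathcal Z_{\varrho_s}$ tends to
$$\chi_s=\sup_q\big[\Phi_0(q)-\alpha H\big(\zeta_1+\sqrt{1-q+s^2}\,Z_1\big)\big],$$
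and $\chi_s\uparrow\chi$ as $s\downarrow0$. Restricting the integral to $\big||v|-1\big|\le n^{-1/4}$ multiplies it by a posterior probability whose mean tends to $1$. The logarithm of the restricted integral concentrates, and $N^{-1}\ln\mathcal Z_{\varrho_s}$ is uniformly integrable by Jensen's inequality. So the limit also holds in probability. On this shell $\Pi=\omega_N^{-1}e^{o(N)}$, and $|v^*-v|\le3$ w.h.p. This proves the first bound w.h.p.

For the second bound, $\mathcal Z_\varrho$ is a probability density in $y$ and $\mathcal Z_{\varrho_s}$ is the true one. Thus $E[\mathcal Z_\varrho/\mathcal Z_{\varrho_s}]\le1$, and $\mathcal Z_\varrho\le e^{N\chi+o(N)}$ w.h.p. Moreover, w.h.p. $\Pi(v^*-v)\ge\omega_N^{-1}e^{-2aN}$ for all $|v|\le a$, so $Y_a(\varrho,\zeta+sZ)\le e^{2aN}\mathcal Z_\varrho$. Removing $sZ$ costs a factor $e^{O(sN)}$, and $s$ is arbitrary. Concentration of $\ln Y$ then upgrades both bounds to (16).

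We return to the singular problem, starting with directions far from $\pm w$. For fixed $r_0,\epsilon>0$ and $h\ge0$, we show that w.h.p.
$$L\ge e^{N(\phi-\epsilon)},\qquad \int_{r>r_0}W\,d\nu\le e^{N(\phi(h)+\epsilon)}.\tag{17}$$
For $h=0$ we have $E[L_t(X^t)/L(X)]\le E_0L_t=1$, so the first bound follows from (14).

For the second, use (11) with small $\eta$. By (7), the $i$th factor equals $f_t(x_i'\cdot\hat u)$, where
$$X'=\lambda w^T+\Gamma',\qquad t=1-\eta^2r^2,\qquad \hat u=(qw+\eta'v)/\sqrt t .$$
The map $u\mapsto\hat u$ is a diffeomorphism of the sphere. It has Jacobian at least $\eta'^{\,n}$ and moves points by $O(\eta^2)$. The parameter $t$ stays in a compact subset of $(0,1)$, where $|\partial_t\ln f_t(z)|\le C(1+z^2)$. The right side of (11) is therefore w.h.p. at most $e^{(O(\eta^2)+\epsilon)N}\sum_tL_t(X')$, with $t$ running over a fixed finite net.

Now take $t'$ much closer to $1$ than the net. By (13), replacing $X'$ by $(X')^{t'}$ changes each $\ln L_t$ by at most $\epsilon N$. The true likelihood ratio of the new data is $L_{t'}$, so $L_t/L_{t'}$ has mean $1$ there. Markov's inequality and (14) finish the proof of (17), after renaming $\epsilon$.

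Next come the directions close to $w$. Put $U_k=\{q>0,\ ab^{-k-2}<r<ab^{-k}\}$. For each $\epsilon>0$ we find $a\in(0,1)$ and $k_0$ such that, w.o.p. and uniformly in $k\ge k_0$,
$$\nu(U_k)\le e^{S_k+N(\phi_1+\epsilon)},\qquad L\ge e^{S_k+N(\phi_1-\epsilon)}.\tag{18}$$
Write $\lambda_i=c_i+b^{-k}\zeta_i$, where $c_i$ contains the digits $0,\dots,k$. The law of $(\zeta_i)$ does not depend on $k$, which gives the uniformity. By (15) and Hoeffding's inequality, w.o.p.
$$\Big|\ln\Big[b^{k(m-n)}\prod_i\frac{p_k(\lambda_i)}{\gamma(\lambda_i)}\Big]-S_k-N(\phi_1-\chi)\Big|\le\epsilon N.\tag{19}$$

For the upper bound, use (11) with $\eta=a$ and put $v'=\eta'b^kv$, so that $|v'|\le a$. The $i$th factor is $K_{sb^{-k}}(c_i+b^{-k}z_i)$, where
$$a^2b^{-2}<s<a^2,\qquad z_i=\zeta_i+g_i'\cdot v'+O(a^2b^{-k}).$$
Divide this factor by $b^kp_k(\lambda_i)/\gamma(\lambda_i)$. The cylinder of $\lambda_i$ then contributes at most $(1+Cb^{-k})\varrho_s(z_i)$. By (6) with $A=1/(4a)$, the rest of the support contributes at most $Ca^{-2}e^{-c/a}e^{(z_i-\zeta_i)^2/(2a)}$. For small $a$ and large $k$, the sum is at most
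$$(1+a)^2\,\tilde\varrho_s(z_i)\,e^{(z_i-\zeta_i)^2/a},\qquad \tilde\varrho_s(z)=\frac{\varrho_s(z)+\frac a2e^{-|z|}}{1+a}.$$
W.o.p. we have $\sum_i(z_i-\zeta_i)^2/a\le CaN$, with $C$ independent of $a$. The function $\tilde\varrho_s$ is a probability density, and its logarithm is Lipschitz in $(z,s)$. At a cost $e^{\epsilon N}$ we may therefore put $s$ on a finite net and, for large $k$, drop the error term in $z_i$. Finally, $\mu(du)=(\eta'b^k)^{-n}dv'/(q\,\omega_N)$. The upper bound in (18) now follows from (19), the second part of (16) and Markov's inequality.

For the lower bound, let $L^c$ be the likelihood ratio when the $c_i$ are known, so that $L\ge L^c\prod_ip_k(\lambda_i)$. Take $s$ as in (16), define $t$ by $(1-t)/t=s^2b^{-2k}$, and let $L_t^c$ be the corresponding ratio for $X^t$. As before, $E[L^c_t(X^t)/L^c(X)]\le1$. With $y=X^tu$,
$$L_t^c(X^t)=\int\prod_i\frac{b^k\varrho_s\big(b^k(y_i/\sqrt t-c_i)\big)}{\sqrt t\,\gamma(y_i)}\,\mu(du).$$
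Restrict the integral to $u=qw+\sqrt t\,b^{-k}v$ with $q>0$ and $|v|\le3$. Let $\Gamma^t$ be the part of $X^t$ orthogonal to $w$. Up to errors of norm $O(b^{-k}\sqrt N)$, the vector $y$ equals $\lambda$, and the arguments of $\varrho_s$ form the vector $\zeta+sZ+\Gamma^tv$. Then (13), (19) and the first part of (16) give the lower bound in (18).

We now add up the scales. If $\theta>0$, let $k_1=\lceil N^2/\min(1,\theta)^2\rceil=e^{o(N)}$. By Hoeffding's inequality, w.h.p. $S_k\le-c\theta k$ for all $k\ge k_1$. By (10), the cap $\{q>0,\ r<b^{-k_1-1}\}$ then has $\nu$-mass at most $e^{-cN^2}$ w.h.p.

If $P$ is atomic and $\theta=0$, then $S_k\equiv0$, and we take $k_1=N^2$. W.h.p. every $u$ in that cap for which $Xu$ lies in the support satisfies $Xu=\lambda$. The mass of the cap is thus at most $\prod_ip_0(\lambda_i)$ times the likelihood ratio for known $\lambda$. That ratio is the Wishart density with $n$ degrees of freedom at $\Gamma\Gamma^T$, divided by the one with $n+1$ degrees of freedom at $XX^T$. It equals
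$$e^{|\lambda|^2/2}\,E|\det\Gamma|\,/\,|\det\Gamma| .$$
Since $|\det\Gamma|$ is a product of independent chi variables, the last quotient is $e^{o(N)}$ w.h.p. For atomic laws (15) reads $\phi_1=E\ln[p_0(\lambda_1)e^{\lambda_1^2/2}]$, so the cap has mass at most $e^{N\phi_1+o(N)}$.

In both cases (18) holds w.h.p. for all $k_0\le k\le k_1+1$ at once, and $S_k=o(N)$ in probability for $k\le k_0$. With $r_0=ab^{-k_0}$, we obtain w.h.p.
$$\nu(q>0,\ r<r_0)\le e^{N(\phi_1+T_N+2\epsilon)},\qquad L\ge e^{N(\phi_1+T_N-2\epsilon)}.\tag{20}$$

The neighbourhood of $-w$ needs a separate argument, as $P$ need not be symmetric. Given $X$, consider the points $u$ whose open ball of radius $r_0$ has $\pi$-mass below $N^{-2}$, while the open ball of radius $r_0/2$ about $-u$ has mass above $1/N$. A maximal $r_0$-separated family of such points has fewer than $N$ members, because their antipodal balls are disjoint. The set of these points therefore has mass at most $1/N$, and w.h.p. it does not contain $w$. Hence w.h.p.
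$$\pi(q>0,\ r<r_0)\ge N^{-2}\qquad\text{or}\qquad\pi(r>r_0/4)\ge1-2/N.\tag{21}$$
Together, (17), (20) and (21) prove (5).

The law of $T_N$ is a heavy-traffic limit of the kind found by Kingman [10]. Let $\kappa>0$ and $\theta_\infty<\infty$. By Donsker's theorem, $S_{\lfloor Nx\rfloor}/N$ converges to a Brownian motion with variance $\alpha\kappa\ln b$ and drift $-(1-d)\theta_\infty\ln b$. Kolmogorov's inequality on dyadic blocks gives $\Pr(\sup_{k\ge AN}S_k>0)\le C/A$. So $T_N$ converges in law to the supremum of that motion, which is exponential with mean $\tau$. If $\theta_\infty=\infty$, comparison with a large finite drift gives $T_N\to0$. If $\kappa=0$, then $T_N=0$, and we put $T=0$.

To complete (3) we check uniform integrability. The exponential maximal inequality, applied to $S_k$ with half its drift removed, gives $\Pr(\Sigma>e^{zN/2})\le Ce^{-cz}$. By (9) and the Cauchy–Schwarz inequality,
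$$\Pr(L>e^{zN},\ \Sigma\le e^{zN/2})\le(C^Ne^{-zN/2})^{1/2}.$$
Finally, $\Pr(L<e^{-zN})\le e^{-zN}$.

It remains to treat the overlap when $B>0$. On the event $T_N>B+\epsilon$, (5) and (17) show that $\pi$ concentrates at $\pm w$, so $Q\to1$.

On the other side of the barrier we use the auxiliary examples. Let $L'=\int W\,d\nu$ be the likelihood ratio of the enlarged data. Given $X$, the projection of each $\tilde x_j$ on the best direction $e$ has second moment $1-Q/2$. Relative entropy to a product measure is superadditive, and at a given second moment $D$ is smallest for the centred normal law. Hence
$$E[\ln(L'/L)\mid X]\ge\lfloor hN\rfloor J(Q).\tag{22}$$
The argument for (21) also applies to the enlarged posterior. With (17) and (20), it gives, in probability,
$$N^{-1}\ln L'\le\max(\phi(h),\ \phi_1+T_N+h)+o(1).$$

Consider the event $\mathcal E=\{Q\ge q_*+\delta,\ \ln L\le N(\phi+h)\}$, which depends on $X$ alone. On $\mathcal E$, (5) gives $T_N\le B+2h$ w.h.p. Unless $|T_N-B|\le2h$, we then have $\ln(L'/L)\le N[\phi(h)-\phi+o(1)]$. In all cases $\ln(L'/L)\le hN$. Since $B>0$ and $J$ is bounded and strictly increasing, $\phi(h)-\phi\le hJ(q_*+\delta/2)$ for small $h$. Integrating (22) over $\mathcal E$ therefore yields
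$$\big[J(q_*+\delta)-J(q_*+\delta/2)\big]\Pr(\mathcal E)\le\Pr(|T-B|\le2h)+o(1).$$
By (5), $\mathcal E$ contains $\{T_N<B,\ Q\ge q_*+\delta\}$ up to probability $o(1)$. Letting $h\to0$, and using that $T$ has no atom at $B$, we obtain (4) and (iii).

Every Cantor part in (2) occurs, up to scale and shift, in a law whose overlap jumps all the way from $0$ to $1$. Shift and rescale the digits so that $\zeta$ is centred and $|\zeta|<1/2$. This changes neither $d$ nor $\kappa$. With independent random signs $\varepsilon_j$, take
$$\lambda=M^{-1/2}(\varepsilon_1+\dots+\varepsilon_M+\zeta).\tag{23}$$
*For all large $M$, the law (23) has $\phi=0$, $q_*=0$ and $B\ge1$.*

Indeed, for $q\ge1/2$ and $s^2=(1-q)/q$ we have $\Phi(q)\le C+\ln s-\alpha H(\lambda+sZ)$, with $C$ independent of $M$. For $s\ge M^{-1/2}$ the density of $\lambda+sZ$ is bounded by $C$. In particular, the mutual information between $\xi_0$ and $\lambda+sZ$ is at least $\frac12\ln M-C$ at $s=M^{-1/2}$, and hence for all smaller $s$. For those $s$ it follows that $H(\lambda+sZ)\ge H(\zeta+s\sqrt M Z)-C$. Since $\psi\le\chi$, both ranges give
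$$\Phi(q)\le C+\ln\max(s,M^{-1/2}).$$
So $\Phi\le-1$ on a fixed interval $[q_0,1)$ for all large $M$. On $[0,q_0]$, Mehler's formula and $E\lambda=0$ give
$$D(P_q)\le F(q)-1\le(q/q_0)^2\,[F(q_0)-1].$$
The kernel in (1) is at most $Ce^{(\lambda^2+\lambda'^2)/4}$, which is uniformly integrable, so $F(q_0)\to1$ by the central limit theorem. As $\Phi_0(q)\le-q^2/4$, the claim follows.

We come last to the limiting case of [1]. *If $P$ is atomic and $G_1(q)<0$ on $(0,1]$, including the limit at $1$, then $Q\to0$ in probability for $m=N-1$, while $Q=1$ for $m=N$.* The second assertion is (i). For the first, Jensen's inequality gives $\phi_1\le G_1(1)<0\le\phi$. By (17), (20) and (21), $\pi(r>r_0/4)\to1$. Averaging (11) with $\eta=1$, and using $F(-q)\le F(q)$ for $q>0$, gives $E\,\nu(|q|>\delta,\ r>r_0/4)\le e^{-cN}$. Hence $EQ^2\le E\int q^2d\pi\to0$.

To check the hypothesis, put $x=q/(1+q)$ and $y=q/(1-q)$, so that
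$$e^{G_1(q)}=E\exp\big[\tfrac x4(\lambda+\lambda')^2-\tfrac y4(\lambda-\lambda')^2\big].\tag{24}$$
For $\lambda=\pm1$ this is $(e^x+e^{-y})/2$, which is below $1$ because $e^x<1+q$ and $e^{-y}\le1-q$.

The law of [1] gives mass $0.1$ to each of $\pm0.5$ and mass $0.4$ to each of $\pm1.4$. For $q\le1/3$, put $z=q^2/(1-q^2)\le1/8$. By symmetry and $\cosh s\le e^{s^2/2}$, (24) is at most
$$E\exp\big[\tfrac z2\big(\tfrac98\lambda^2\lambda'^2-\lambda^2-\lambda'^2\big)\big].$$
This is convex in $z$, equals $1$ at $z=0$, and is below $0.99$ at $z=1/8$. For $q\ge1/3$, the curve $y=x/(1-2x)$ lies above the broken line through $(\frac14,\frac12)$, $(\frac5{14},\frac{13}{14})$ and $(\frac12,\frac92)$, which consists of two of its tangents. The right side of (24) is convex in $(x,y)$ and decreasing in $y$. At these three points it is below $0.970$, $0.992$ and $0.986$. The hypothesis therefore holds.

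The jump that [1] found in an upper bound is thus, for their four-atom law, a jump of the optimal learner, caused entirely by the $N$th example. For multifractal laws (2) with $B>0$, its width is $\kappa/[2(1-d)^2B]$ examples, independently of $N$. We have not treated $\kappa=0<d$ when $\theta$ is zero or exponentially small. There, if $B>0$, (i) and (iii) applied to $m\pm1$ show that the jump takes at most two examples. When $q_*>0$ we have bounded the overlap before the jump from above only. All the statements concern exact data and unlimited computation.

[1] A. Buhot, M. B. Gordon and J.-P. Nadal, "Rigorous Bounds to Retarded Learning", arXiv:cond-mat/0201256.

[2] D. Herschkowitz and M. Opper, Phys. Rev. Lett. **86**, 2174 (2001).

[3] P. Reimann and C. Van den Broeck, Phys. Rev. E **53**, 3989 (1996); A. Buhot and M. B. Gordon, Phys. Rev. E **57**, 3326 (1998).

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); arXiv:1708.03395.

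[5] G. Reeves, J. Xu and I. Zadik, arXiv:1912.13027; J. Barbier, N. Macris and C. Rush, arXiv:2006.07971.

[6] Y. Wu and S. Verdú, arXiv:1111.6822; G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander and E. Riegler, arXiv:1605.00912.

[7] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, arXiv:2112.03898.

[8] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, arXiv:2201.04315.

[9] F. Przytycki, M. Urbański and A. Zdunik, Ann. of Math. **130**, 1 (1989).

[10] J. F. C. Kingman, J. Roy. Statist. Soc. B **24**, 383 (1962).
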